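\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\PP{\mathbb P}
\def\cA{\mathcal A}
\def\cH{\mathcal H}
\def\cV{\mathcal V}
\def\Ob{\overline\Omega}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf On the polynomial stability of locally damped wave equations for almost every coupling or density of high finite smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
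We study two wave equations coupled by velocities, with one damping, in a smooth bounded domain of $\R^n$, $n\ge2$. Without geometric control, only logarithmic decay is known in general. Let $k$ be finite and large enough. We prove that for almost every coupling in $C^k$, in the sense of prevalence, the energy of regular solutions decays polynomially for every damping that has a positive lower bound on some ball. The same holds for a single damped wave equation with almost every positive $C^k$ density. Both results follow from a doubling inequality whose constant is polynomial in the frequency $\lambda$. For almost every coefficient it holds on all balls of radius at least $\lambda^{-1+\eps}$, where $0<\eps\le1/3$ and $k\ge400n^2/\eps$. An example in the disc shows that the order $1/k$ of the decay exponent is optimal for the coupled system.
\end{abstract}

\section{Introduction and Main Results}

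Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with smooth boundary. Let $g=(g^{ij})$ be a real symmetric positive definite matrix with entries in $C^\infty(\Ob)$, and put
\[
Au=-\sum_{i,j=1}^n(g^{ij}u_{x_i})_{x_j},\qquad \mathcal D(A)=H^2(\Omega)\cap H_0^1(\Omega).
\]
We consider the system studied by Cui and Wang \cite{CW}:
\begin{equation}\label{wave}
\begin{cases}
y_{tt}+Ay+\alpha(x)z_t+\beta(x)y_t=0&\text{in }(0,\infty)\times\Omega,\\
z_{tt}+Az-\alpha(x)y_t=0&\text{in }(0,\infty)\times\Omega,\\
y=z=0&\text{on }(0,\infty)\times\partial\Omega.
\end{cases}
\end{equation}
The coupling $\alpha$ is real. On the damping we assume only that
\begin{equation}\label{damp}
\beta\in L^\infty(\Omega),\qquad\beta\ge0,\qquad \operatorname*{ess\,inf}_{\omega}\beta>0\quad\text{for some ball }\omega\subset\Omega .
\end{equation}
With $U=(y,y_t,z,z_t)$, the system reads $U'=\cA U$ in $\cH=(H_0^1(\Omega)\times L^2(\Omega))^2$, with $\mathcal D(\cA)=(\mathcal D(A)\times H_0^1(\Omega))^2$. The operator $\cA$ generates a contraction semigroup for the norm associated with the energy
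\[
\mathbb E(t)=\frac12\big(\|A^{1/2}y\|^2+\|y_t\|^2+\|A^{1/2}z\|^2+\|z_t\|^2\big).
\]
Here $\|\cdot\|$ is the norm of $L^2(\Omega)$. We write $\|\cdot\|_E$ for the norm of $L^2(E\cap\Omega)$.

It is proved in \cite{CW} that $\mathbb E(t)$ decays logarithmically for regular data when $\alpha\ge0$ and both $\alpha$ and $\beta$ have positive lower bounds on a common open set. Remark 1.3 of that paper argues that no coupling should be expected to give a faster rate. This is plausible, because the coupling dissipates nothing and does not change the rays. We ask two questions.
\begin{itemize}
\item Can a conservative coupling give a rate faster than logarithmic, whatever the domain and the damping region?
\item Is the logarithmic rate typical or exceptional?
\end{itemize}

We understand ``typical'' in the sense of prevalence \cite{HSY}. A subset of $C^k(\Ob)=C^k(\Ob;\R)$ is \emph{shy} if it lies in a Borel set all of whose translates are null for one compactly supported probability measure. A property holds for \emph{almost every} function if it fails only on a shy set. Countable unions of shy sets are shy, and the complement of a shy set is dense.

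\begin{thm}\label{thm-sys}
Let $k\ge1200n^2$ be an integer. For almost every $\alpha\in C^k(\Ob)$ the following holds. For every $\beta$ satisfying \eqref{damp}, there is $C>0$ such that
\begin{equation}\label{poly}
\mathbb E(t)\le C(1+t)^{-\frac1{Kk}}\|U(0)\|_{\mathcal D(\cA)}^2,\qquad t\ge0,\quad U(0)\in\mathcal D(\cA).
\end{equation}
The constant $K$ depends only on $\Omega$, $g$ and $\omega$.
\end{thm}

The proof also allows the typical coefficient to be in the principal part. This gives a result for the classical damped wave equation.

\begin{thm}\label{thm-single}
Let $k\ge1200n^2$ be an integer. For almost every strictly positive $\rho\in C^k(\Ob)$ the following holds. For every $\beta$ satisfying \eqref{damp}, there is $C>0$ such that the solutions of
\[
\rho(x)y_{tt}+Ay+\beta(x)y_t=0,\qquad y|_{\partial\Omega}=0,
\]
with data in $\mathcal D(A)\times H_0^1(\Omega)$ satisfy
\[
\|y(t)\|_{H^1}^2+\|y_t(t)\|^2\le C(1+t)^{-\frac1{Kk}}\big(\|y(0)\|_{H^2}^2+\|y_t(0)\|_{H^1}^2\big),\qquad t\ge0.
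\]
The constant $K$ depends only on $\Omega$, $g$, $\omega$, $\min\rho$ and $\|\rho\|_{C^1}$.
\end{thm}

\begin{rem}
Nothing is assumed about the rays. Stable periodic rays and whispering gallery rays may avoid the damping. The exceptional set does not depend on $\beta$ or $\omega$. Since strictly positive functions form an open set, Theorem \ref{thm-sys} applies to almost every strictly positive coupling. Every smooth coupling, including $\alpha=0$, can be approximated in any given $C^m$ norm by couplings which give polynomial decay.
\end{rem}

\begin{rem}
In Section \ref{sec-ex} we take the disc with a damping supported in its interior. For \emph{every} $\alpha\in C^k$ the exponent in \eqref{poly} is then at most $6/k$. Hence the order $1/k$ is optimal, and Theorem \ref{thm-sys} is false in $C^\infty$. It is also false if ``almost every'' is replaced by ``Baire generic''.
\end{rem}

\begin{rem}
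The lower bound on $k$ comes from the method and has not been optimized. The proof is probabilistic and gives no explicit coefficient. A typical coupling is nonzero on a dense open set, so Theorem \ref{thm-sys} does not concern disjoint coupling and damping regions.
\end{rem}

Both theorems follow from an estimate in the frequency domain, which holds almost down to the wavelength. Let $L_\lambda$ be one of the operators
\[
L_\lambda^+=A-\lambda^2+\lambda\alpha,\qquad L_\lambda^-=A-\lambda^2-\lambda\alpha,\qquad A-\lambda^2\rho .
\]

\begin{thm}\label{thm-doub}
Let $0<\eps\le1/3$ and let $k\ge400n^2/\eps$ be an integer. For almost every $\alpha\in C^k(\Ob)$, respectively almost every strictly positive $\rho\in C^k(\Ob)$, there is $\lambda_0$ such that
\begin{equation}\label{doub}
\|u\|_{B(x,2r)}\le\lambda^{Kk}\big(\|u\|_{B(x,r)}+\|L_\lambda u\|\big)
\end{equation}
for all $\lambda\ge\lambda_0$, $x\in\Ob$, $r\ge\lambda^{-1+\eps}$ and $u\in\mathcal D(A)$. The constant $K$ depends only on $\Omega$ and $g$, and in the third case on $\min\rho$ and $\|\rho\|_{C^1}$.
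\end{thm}

\begin{cor}\label{cor}
Let $\eps,k$ be as in Theorem \ref{thm-doub}. For almost every strictly positive $\rho\in C^k(\Ob)$, every ball $\omega\subset\Omega$ and every compact $F\subset\Omega$, there is $C$ such that all real Dirichlet eigenfunctions $Au=\lambda^2\rho u$ with $\lambda$ large satisfy
\[
\|u\|\le C\lambda^{Kk}\|u\|_\omega,\qquad \operatorname{vol}_{n-1}\big(\{u=0\}\cap F\big)\le C\lambda^{1+K\eps}.
\]
Here $\operatorname{vol}_{n-1}$ is the Hausdorff measure, and $K$ depends only on the quantities listed in Theorem \ref{thm-single}.
\end{cor}

\subsection{Previous results}

A single damped wave equation is exponentially stable under the Geometric Control Condition \cite{BLR}. For an arbitrary open damping region, Lebeau \cite{Le} and Burq \cite{Bu} proved logarithmic decay, and the rate is optimal for certain geometries \cite{Le}. See \cite{LT} for a recent version with unbounded dampings and potentials. Polynomial rates are known under assumptions on the undamped rays, for example in partially rectangular domains \cite{BH} and on tori \cite{AL}.

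For systems with one damping, Fu \cite{Fu} proved logarithmic stability for coupling by displacements, and Cui and Wang \cite{CW} proved it for \eqref{wave}. Faster decay for coupling by velocities was obtained in \cite{AWY,GKMW} under multiplier or geometric control conditions.

Behind the logarithmic rate lie exponential bounds for eigenfunctions. The doubling constant of Donnelly and Fefferman \cite{DF} is $e^{C\lambda}$, and spherical harmonics show that this is optimal. For analytic metrics they also proved the bound $C\lambda$ for the nodal measure conjectured by Yau. Logunov \cite{Lo} proved a bound by a larger power of $\lambda$ for smooth metrics.

Some results show that exponential bounds are not typical in other senses. In scattering theory, Lafontaine, Spence and Wunsch \cite{LSW} obtained polynomial resolvent bounds under arbitrary trapping outside a small set of frequencies. A decay rate requires all frequencies. Uebersch\"ar \cite{Ue} studied the equidistribution of eigenfunctions on tori with random point scatterers. Rudelson and Vershynin \cite{RV} proved lower bounds for the mass of eigenvectors of random matrices on all sufficiently large sets of coordinates.

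\subsection{Main contribution and ideas}

We remove all assumptions on the rays, at the price of a shy set of coefficients. A typical $C^k$ function has oscillations of size about $s^k$ at every scale $s$. They scatter a trapped wave of frequency $\lambda$ with an amplitude which is a power of $\lambda$. We must show that the scattered waves never cancel on the observation ball, although we cannot follow them for long times. The proof has three ingredients.

First, randomness at a scale slightly above the wavelength shows that few eigenvalues are very close to a given frequency. This is an estimate of Minami type \cite{Mi}. We adapt the argument of Combes, Germinet and Klein \cite{CGK} and its finite rank version \cite{HK}.

Second, we construct many short beams from places where $u$ is large to the observation ball. They carry a positive energy flux. Self-adjointness then forces the Green function between the two regions to have large rank, as in the optical theorem. This replaces all information on the long time dynamics, and no reflection at the boundary has to be analysed.

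Third, we use randomness far below the wavelength. For a fixed $u$, invisibility imposes one random condition for each beam. There are many more beams than nearly resonant modes, so a union bound over a net excludes all $u$ at once. This balance between a net and a small ball probability is borrowed from random matrix theory, see \cite{RV}.

\subsection{Organization of the paper}

Section \ref{sec-pre} recalls two known tools, introduces the random coefficients and proves the eigenvalue count. Section \ref{sec-proof} derives the theorems from Lemma \ref{key} and then proves that lemma. Section \ref{sec-ex} treats the disc.

\section{Preliminaries}\label{sec-pre}

\subsection{Frequency domain method}

\begin{lem}[\cite{BT}]\label{lem-BT}
Let $\cA$ generate a bounded $C_0$-semigroup on a Hilbert space and have no spectrum on $i\R$. If $N>0$ and $\|(i\lambda-\cA)^{-1}\|=O(|\lambda|^N)$ as $|\lambda|\to\infty$, then $\|e^{t\cA}\cA^{-1}\|=O(t^{-1/N})$ as $t\to\infty$.
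\end{lem}

\subsection{Random coefficients}

Fix $\eps,k$ as in Theorem \ref{thm-doub}. Choose $0\le\psi\in C_c^\infty(\R^n)$ with $\sum_{\nu\in\mathbb Z^n}\psi(x-\nu)=1$, and put $\psi_{l\nu}(x)=\psi(2^lx-\nu)$. Let
\begin{equation}\label{X}
X=\zeta_0+\sum_{l\ge1}2^{-l(k+1)}\sum_{\nu\in\mathbb Z^n}\zeta_{l\nu}\psi_{l\nu},
\end{equation}
where the variables $\zeta_0,\zeta_{l\nu}$ are independent and uniform on $[0,1]$. The $l$-th term has $C^k$ norm $O(2^{-l})$. Thus the law of $X$ is compactly supported in $C^k(\Ob)$.

Fix any $a_0\in C^k(\Ob)$. We take $\alpha=a_0+X$ or $\rho=1+a_0+X$. With $h=1/\lambda$, the three operators take the form
\[
P=h^2L_\lambda=h^2A-q,\qquad q=1+\tau(a_0+X),\qquad\tau\in\{-h,h,1\}.
\]
The norm $\|q\|_{C^k}$ has a deterministic bound. Fix an integer $M\ge2$, and call $q$ \emph{admissible} if $\min q\ge1/M$ and $\|q\|_{C^1}\le M$. When $\tau=\pm h$, this holds with $M=2$ for small $h$.

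The constants $K,K',K_1,K_2,\dots$ and $\gamma,\theta,\theta_1,r_0$ depend only on $\Omega,g,M$. The constants $C,c$ may also depend on $k,\eps,a_0$. The values of $K,C,c$ may change from line to line, and $h$ is always small enough. We use the parameters
\begin{equation}\label{par}
\begin{gathered}
\eta=\frac{\eps}{70n},\qquad W=h^{(1-2\eta)k},\qquad d=h^{-6n\eta},\\
m=\lfloor h^{-7n\eta}\rfloor,\qquad\delta=hm^3,\qquad R=hm^9 .
\end{gathered}
\end{equation}
They satisfy
\begin{equation}\label{par2}
\eta k\ge2n+7,\qquad d=o(m),\qquad mR\le h^{1-\eps},\qquad hm^{28}=o(1).
\end{equation}

We need two consequences of elliptic regularity. The space $\Ran1_{[-1,1]}(P)$ is invariant under $P$. Induction on the Sobolev order in $h^2Av=qv+Pv$ therefore gives
\begin{equation}\label{ell1}
\|v\|_{H^k(\Omega)}\le Ch^{-k}\|v\|,\qquad v\in\Ran1_{[-1,1]}(P).
\end{equation}
Put $k'=\lfloor k/2\rfloor$. If $B(x,h)\subset\Omega$, rescaling and Sobolev's inequality give
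\begin{equation}\label{ell2}
\max_{j\le k'}|\nabla^jv(x)|\le Ch^{-k}\big(\|v\|_{B(x,h)}+\|Pv\|_{H^k(B(x,h))}\big).
\end{equation}

\subsection{Propagation of smallness}

We use the following theorem of Logunov and Malinnikova \cite{LM}. Let $\Phi$ solve a uniformly elliptic equation $\operatorname{div}(G\nabla\Phi)=0$ in a bounded domain $D$, with $G$ symmetric and Lipschitz. Let $D'\Subset D$, and let $E\subset D'$ have positive measure. Then
\[
\sup_{D'}|\Phi|\le C(\sup_E|\Phi|)^\gamma(\sup_D|\Phi|)^{1-\gamma}.
\]
Here $C$ and $\gamma\in(0,1)$ depend only on $D,D'$, the ellipticity and Lipschitz constants, and a lower bound for $|E|$.

\begin{lem}\label{lem-small}
Let $q$ be admissible, $1\le\ell\le1/h$, and let $B$ be a ball of radius $h\ell$ with $2B\subset\Omega$. If $E\subset B$ and $|E|\ge|B|/3$, then for $v\in C^2(\overline{2B})$,
\[
\sup_B|v|\le e^{K\ell}\Big(\sup_E|v|+\sup_{2B}|Pv|\Big)^{\gamma}\Big(\sup_{2B}|v|+\sup_{2B}|Pv|\Big)^{1-\gamma}.
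\]
\end{lem}

\begin{proof}
We may assume that $v$ is real. On the cylinder $2B\times(-2h\ell,2h\ell)$,
\[
(A-\partial_tq\partial_t)(e^{t/h}v)=h^{-2}e^{t/h}Pv .
\]
The solution with the same right side and zero boundary values is bounded by $K\ell^2e^{2\ell}\sup_{2B}|Pv|$. Subtract it from $e^{t/h}v$, rescale the cylinder to unit size, and apply the theorem to $E\times(-h\ell,h\ell)$.
\end{proof}

We shall take $\ell$ proportional to $\ln(1/h)$, so that $e^{K\ell}$ is a power of $h$.

\subsection{Counting nearly resonant modes}

Let $\mathcal N(s)$ be the number of eigenvalues of $P$ in $[-s,s]$, with multiplicity.

\begin{lem}\label{lem-count}
We have $\PP(\mathcal N(W)>d)\le\exp(-h^{-2\eta})$.
\end{lem}

\begin{proof}
Choose $l$ with $2^{-l}\le h^{1-3\eta}<2^{1-l}$, and put $\sigma_0=|\tau|2^{-l(k+1)}$. Let $0<s\le W/h$.

We first show that changing one variable $\zeta_{l\nu}$ has little effect. Extend the functions of $\Ran1_{[-s,s]}(P)$ to $\R^n$ by a fixed linear operator bounded on $H^k$. Cover $\supp\psi_{l\nu}$ by $O(h^{-5n\eta})$ disjoint cubes of side $h^{1+2\eta}$. On each cube, require the extension to be orthogonal to the polynomials of degree less than $k$. This imposes at most $d_0=Ch^{-5n\eta}$ linear conditions. If $v$ satisfies them, Poincar\'e's inequality and \eqref{ell1} give
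\[
\sigma_0\|\psi_{l\nu}v\|\le C\sigma_0h^{2\eta k}\|v\|\le W\|v\| .
\]
Hence $\|P'v\|\le(s+W)\|v\|$ for any operator $P'$ obtained by changing $\zeta_{l\nu}$. By the min-max principle for $(P')^2$, the operator $P'$ has at least $\mathcal N(s)-d_0$ eigenvalues in $[-s-W,s+W]$.

For $p\ge0$, let $G_\nu$ be the event that $\mathcal N(s+W)>p-d_0$ for all values of $\zeta_{l\nu}$. It does not depend on $\zeta_{l\nu}$, and
\[
\{\mathcal N(s)>p\}\subset G_\nu\subset\{\mathcal N(s+W)>p-d_0\}.
\]
Since $\sum_\nu\psi_{l\nu}=1$,
\begin{equation}\label{ind}
1_{\{\mathcal N(s)>p\}}\le\sum_\nu1_{G_\nu}\tr\big(\psi_{l\nu}1_{[-s,s]}(P)\big).
\end{equation}
The analytic eigenvalue branches of $P$ are monotone in $\zeta_{l\nu}$. Their speed is $\sigma_0\la\psi_{l\nu}v,v\ra$, where $v$ is the normalized eigenfunction. By Weyl's law, at most $Ch^{-n}$ branches meet $[-1,1]$. Thus
\[
\int_0^1\tr\big(\psi_{l\nu}1_{[-s,s]}(P)\big)\,d\zeta_{l\nu}\le Cs\sigma_0^{-1}h^{-n}.
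\]
The sum in \eqref{ind} has at most $h^{-n}$ nonzero terms, and $Cs\sigma_0^{-1}h^{-2n}\le Ch^{\eta k-2n-3}\le h$. Taking expectations, we get
\[
\PP(\mathcal N(s)>p)\le h\,\PP(\mathcal N(s+W)>p-d_0).
\]
Start from $s=W$, $p=d$ and iterate $\lfloor d/d_0\rfloor$ times. This number is comparable to $h^{-n\eta}$, so $s$ stays below $W/h$. The lemma follows because $n\ge2$.
\end{proof}

\section{Proofs of main theorems}\label{sec-proof}

\subsection{Proof of Theorem \ref{thm-doub}}

The following lemma is proved in Subsection \ref{sec-key}.

\begin{lem}\label{key}
Fix $C_*\ge1$. There are $r_0,K>0$ such that the following holds for small $h$. Let $y_0\in\Ob$ and $x_0\in\Omega$ satisfy
\[
\frac{h^{1-\eps}}{20}\le|x_0-y_0|\le r_0,\qquad Z=B\Big(x_0,\frac{|x_0-y_0|}{80}\Big)\subset\Omega .
\]
Put $Y=B(y_0,R)\cap\Omega$ and $Y^*=B(y_0,3R)\cap\Omega$. Outside an event of probability at most $2\exp(-h^{-2\eta})$, if $q$ is admissible, then every $u\in\mathcal D(A)$ with $\|u\|_{Y^*}\le C_*\|u\|_Y$ satisfies
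\begin{equation}\label{keyest}
\|u\|_Y\le h^{-Kk}\big(\|u\|_Z+\|Pu\|\big).
\end{equation}
\end{lem}

Let $\Gamma=h\mathbb Z^n\cap\Omega$. Every point of $\Ob$ is within $Ch$ of $\Gamma$. Each set $B(y,3R)\cap\Omega$ is covered by at most $C_n$ balls $B(y',R)$ with $y'\in\Gamma$ and $|y'-y|\le4R$. Take $C_*=2C_n$.

Choose a set $\Lambda$ of frequencies with at most $e^{Cp^3}$ points in each interval $[2^p,2^{p+1}]$, such that every large $\lambda$ satisfies
\begin{equation}\label{grid}
0\le\lambda'-\lambda\le e^{-\ln^3\lambda}\quad\text{for some }\lambda'\in\Lambda .
\end{equation}
By the Borel--Cantelli lemma, almost surely the conclusion of Lemma \ref{key} holds for all large $1/h\in\Lambda$ and all allowed pairs $x_0,y_0\in\Gamma$. Fix such a realization with $q$ admissible. For $u\in\mathcal D(A)$, write
\[
D_\lambda(x,r)=\|u\|_{B(x,r)}+\|L_\lambda u\| .
\]
Decrease $r_0$ so that $B(x,r)\cap\Omega$ contains a ball of radius $r/3$ whenever $x\in\Ob$ and $r\le r_0$. Put $r_1=r_0/4$.

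We claim that for large $\lambda\in\Lambda$, $x\in\Ob$ and $h^{1-\eps}\le r\le r_1$,
\begin{equation}\label{three}
D_\lambda(x,2r)\le h^{-Kk}D_\lambda(x,r)+e^{-cm}D_\lambda(x,4r).
\end{equation}
Start at a point $y\in\Gamma\cap B(x,2r+R)$ with $\|u\|_{B(y,R)}\ge h^n\|u\|_{B(x,2r)}$. If $\|u\|_{B(y,3R)}>C_*\|u\|_{B(y,R)}$, we can move by at most $4R$ to a point of $\Gamma$ where the norm on the ball of radius $R$ is at least twice as large. Since $mR\le r$, the first $\lfloor m/8\rfloor$ moves stay in $B(x,3r)$. If all of them take place, then
\[
\|u\|_{B(x,4r)}\ge2^{\lfloor m/8\rfloor}h^n\|u\|_{B(x,2r)},
\]
which gives \eqref{three}. Otherwise we stop at a point $y_0\in B(x,3r)$ where $\|u\|_{Y^*}\le C_*\|u\|_Y$. Choose $x_0\in\Gamma$ with $B(x_0,r/20)\subset B(x,r)\cap\Omega$ and $|x_0-y_0|\ge r/20$. Then $|x_0-y_0|\le4r$, so $Z\subset B(x,r)\cap\Omega$. Now \eqref{keyest} gives \eqref{three}.

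Any two points of $\Ob$ are joined by a chain of at most $K$ points of $\Ob$ with steps at most $r_1$. Apply \eqref{three} with $r=r_1$ along such chains, and cover $\Omega$ by balls of radius $r_1$. Since $e^{-cm}$ is smaller than every power of $h$, the error terms are absorbed, and
\[
\|u\|+\|L_\lambda u\|\le h^{-Kk}D_\lambda(x,r_1).
\]
Thus
\begin{equation}\label{doub2}
D_\lambda(x,2r)\le h^{-K'k}D_\lambda(x,r)
\end{equation}
holds for $r\ge r_1$, where we take $K'$ larger than the constant in \eqref{three}. If \eqref{doub2} holds at radius $2r$, the last term of \eqref{three} is at most $\frac12D_\lambda(x,2r)$. Hence \eqref{doub2} holds at radius $r$ with the same $K'$. By downward induction, it holds for all $r\ge h^{1-\eps}$.

Now let $\lambda$ be any large frequency, and take $\lambda'$ from \eqref{grid}. For $r\ge\lambda^{-1+\eps}$, iterating \eqref{doub2} gives $\|u\|\le e^{C\ln^2\lambda}D_{\lambda'}(x,r)$. Therefore
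\[
|D_\lambda(x,r)-D_{\lambda'}(x,r)|\le C\lambda e^{-\ln^3\lambda}\|u\|\le\tfrac12D_{\lambda'}(x,r).
\]
This transfers \eqref{doub2} from $\lambda'$ to $\lambda$ and proves \eqref{doub}.

We apply this for every integer $M\ge2$. For fixed $K$ and $\lambda_0$, inequality \eqref{doub} defines a closed set of coefficients, so the exceptional set is Borel. Since $a_0$ was arbitrary, all its translates are null for the law of $X$. It is therefore shy. \hfill$\Box$

\subsection{Proofs of Theorems \ref{thm-sys} and \ref{thm-single} and of Corollary \ref{cor}}

In this subsection $K$ may also depend on $\omega$, and $C$ on the coefficients. Finitely many applications of \eqref{doub} give
\begin{equation}\label{obs}
\|u\|\le\lambda^{Kk}\big(\|u\|_\omega+\|L_\lambda u\|\big)
\end{equation}
for large $\lambda$. For the two theorems we take $\eps=1/3$.

\begin{proof}[Proof of Theorem \ref{thm-sys}]
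Almost every $\alpha$ has two further properties.
\begin{itemize}
\item[(i)] It is nonzero at all rational points of $\Omega$.
\item[(ii)] For every large $\lambda$, at least one of $L_\lambda^\pm$ has an inverse of norm at most $C\lambda^{2n}$.
\end{itemize}
Both properties define Borel sets. To verify them for $\alpha=a_0+X$, fix all variables except $\zeta_0$. Then (i) is clear. The ordered eigenvalues of $\lambda^{-1}L_\lambda^\pm$ have the form $E_i^\pm(\lambda)\pm\zeta_0$, where $E_i^\pm$ is decreasing in $\lambda>0$. Suppose that
\begin{equation}\label{both}
|E_i^+(\lambda)+\zeta_0|\le s,\qquad|E_j^-(\lambda)-\zeta_0|\le s .
\end{equation}
If $\zeta_0$ is increased by more than $2s$, the first inequality fails at all frequencies $\le\lambda$, and the second fails at all frequencies $\ge\lambda$. So for given $i,j$, the probability that \eqref{both} holds for some $\lambda$ is at most $2s$. For $2^{p-1}\le\lambda\le2^p$, only $O(2^{2np})$ pairs $(i,j)$ are relevant. Taking $s=2^{-(2n+1)p}$ and applying the Borel--Cantelli lemma proves (ii).

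Fix $\alpha$ satisfying (i), (ii) and \eqref{doub} for both signs. Let $(i\lambda-\cA)U=F$ with $\lambda$ large, and let $y,z$ be the displacements of $U$. Put
\[
\Theta=\|F\|_{\cH}+\|F\|_{\cH}^{1/2}\|U\|_{\cH}^{1/2}.
\]
If $y_1$ is the second component of $U$, dissipation gives $\|\beta^{1/2}y_1\|\le C\Theta$. The functions $u_\pm=y\pm iz$ therefore satisfy
\[
\|L_\lambda^\pm u_\pm\|\le C\lambda\Theta,\qquad\|u_++u_-\|_\omega\le C\Theta .
\]
By (ii), one of them has norm at most $C\lambda^{2n+1}\Theta$. Hence both obey this bound on $\omega$, and \eqref{obs} gives $\|y\|+\|z\|\le C\lambda^{Kk}\Theta$. The equations then give $\|U\|_{\cH}\le C\lambda^{Kk}\Theta$. By Young's inequality, with a larger $K$,
\[
\|U\|_{\cH}\le C\lambda^{Kk}\|F\|_{\cH}.
\]
Negative $\lambda$ are treated by complex conjugation.

The operator $\cA$ is invertible and has compact resolvent. An eigenvector with eigenvalue $i\lambda\ne0$ has $y=0$ on $\omega$, and hence $\alpha z=0$ on $\omega$. By (i), both $u_\pm$ vanish on a ball. Since $L_\lambda^\pm u_\pm=0$, they vanish identically by unique continuation. Thus $\cA$ has no spectrum on $i\R$, and Lemma \ref{lem-BT} gives \eqref{poly}.
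\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-single}]
With the same notation, the resolvent equation gives $\|(A-\lambda^2\rho)y\|\le C\lambda\Theta$ and $\|y\|_\omega\le C\Theta$. Apply \eqref{obs} and conclude as above.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The first bound is \eqref{obs}. For the second we use Logunov's estimate \cite{Lo}. Let $\Phi\not\equiv0$ solve a uniformly elliptic equation in divergence form on a small ball $B_{Lr}\subset\R^{n+1}$, where $L$ is a large constant. If $\sup_{B_{Lr}}|\Phi|\le e^N\sup_{B_r}|\Phi|$ with $N\ge1$, then
\[
\operatorname{vol}_n(\{\Phi=0\}\cap B_r)\le Cr^nN^K.
\]
This is stated in \cite{Lo} for smooth metrics. Its two ingredients, the cube counting lemma and the Hardt--Simon bound, hold for Lipschitz coefficients \cite{LM,HS}.

The function $\Phi=e^{\lambda t}u(x)$ solves $(A-\partial_t\rho\partial_t)\Phi=0$. Take $r=\lambda^{-1+\eps}$ and balls centred on $F\times\{0\}$. By \eqref{doub} and \eqref{ell2}, we may take $N=C(\lambda r+\ln\lambda)\le C\lambda^\eps$. Hence the zero set of $u$ has measure at most $Cr^{n-1}\lambda^{K\eps}$ in each ball $B(x,r/2)$ with $x\in F$. Cover $F$ by $Cr^{-n}$ such balls.
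\end{proof}

\subsection{Proof of Lemma \ref{key}}\label{sec-key}

The proof has six steps. Put $r=|x_0-y_0|$. Then $r\ge mR/20$, so $Z$ and $Y^*$ are disjoint. Inner products are linear in the first argument.

\medskip
{\bf Step 1.} We reduce the problem to a finite set of functions.

Let $K_3\ge2$ be the constant fixed in Step 5. Choose $l$ with $2^{-l}\le h^{K_3}<2^{1-l}$, and put $\sigma=|\tau|2^{-l(k+1)}$. Then
\[
h^{Kk}\le\sigma^2,\qquad\sigma\le h^{K_3k}.
\]
Let $I$ be the set of $\nu$ with $\supp\psi_{l\nu}\subset Y^*$. It has at most $2^{ln}$ elements. Write
\[
P=H+V,\qquad V=-\tau2^{-l(k+1)}\sum_{\nu\in I}\zeta_{l\nu}\psi_{l\nu},\qquad H=h^2A-q_0 .
\]
Then $|V|\le\sigma1_{Y^*}$ and $\|V\|_{C^1}=o(1)$.

Condition on all variables except $\zeta=(\zeta_{l\nu})_{\nu\in I}$. This fixes $H$. Let $\Pi=1_{[-W/2,W/2]}(H)$. If $q$ is admissible and $\mathcal N(W)\le d$, then $q_0$ is admissible with constant $2M$, and $\operatorname{rank}\Pi\le d$. In view of Lemma \ref{lem-count}, it suffices to treat such $H$.

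Suppose that \eqref{keyest} fails. Then there is $u$ with
\begin{equation}\label{bad}
\|u\|_Y=1,\qquad\|u\|_{Y^*}\le C_*,\qquad\|u\|_Z+\|Pu\|\le\sigma^2 .
\end{equation}
We have $\|Hu\|\le2C_*\sigma$, so $\|u-\Pi u\|\le C\sigma h^{-k}=o(1)$. Thus $\Pi u$ belongs to
\[
\cV=\big\{v\in\Ran\Pi:\ \|v\|_Y\ge\tfrac12,\ \|v\|_{Y^*}\le2C_*,\ \|Hv\|\le2C_*\sigma\big\}.
\]
Choose a $\sigma$-net $\cV_0\subset\cV$ for the seminorm $\|\cdot\|_{Y^*}$, with at most $(C/\sigma)^{2d}$ elements. It does not depend on $\zeta$. For each $u$ as in \eqref{bad}, there is $v\in\cV_0$ with
\begin{equation}\label{near}
\|u-v\|_{Y^*}\le C\sigma h^{-k}.
\end{equation}
In Steps 2--5 we fix $v\in\cV_0$. Everything constructed there depends on $H$ and $v$, but not on $\zeta$.

\medskip
{\bf Step 2.} We find points $y_1,\dots,y_m\in Y$ such that
\begin{equation}\label{points}
|v(y_i)|\ge1,\qquad\operatorname{dist}(y_i,\partial\Omega)\ge\delta,\qquad|y_i-y_j|\ge\delta\quad(i\ne j).
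\end{equation}

Use local coordinates in which $g^{ij}(y_0)=\delta_{ij}$. If $y_0$ is within $3R$ of the boundary, choose them so that $\Omega$ is locally $\{x_n>0\}$. Let $\chi$ be a cutoff at scale $R$, equal to $1$ on $B(y_0,R)$ and supported in $B(y_0,2R)$. Let $\tilde v=\chi v$, extended oddly across $x_n=0$ in the boundary case. Then $\tilde v\in H^2(\R^n)$.

The local $H^2$ estimate bounds $v$, $h\nabla v$ and $h^2\nabla^2v$ in $L^2(B(y_0,2R)\cap\Omega)$ by a constant. The cutoff produces an error $O(h/R)$, and freezing the coefficients produces an error $O(R)$. Since $R\le h/R=m^{-9}$,
\[
\|(h^2\Delta+q_0(y_0))\tilde v\|_{L^2(\R^n)}\le Cm^{-9}.
\]
Uniformly in $b\in\R$,
\[
\int_\R\frac{d\xi_n}{1+m^{18}(\xi_n^2-b)^2}\le Cm^{-9/2}.
\]
Semiclassical Fourier inversion, the Cauchy--Schwarz inequality in $\xi_n$ and Plancherel's theorem therefore give
\[
\sup_{x_n}\|\tilde v(\cdot,x_n)\|_{L^2(\R^{n-1})}^2\le Ch^{-1}m^{-9/2}.
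\]
So the integral of $|\tilde v|^2$ over a slab $|x_n-t|\le C\delta$ is $O(m^{-3/2})$.

Remove from $Y$ the boundary layer of width $\delta$ and at most $m$ balls of radius $\delta$. The integral of $|v|^2$ over what remains is at least $1/4-O(m^{-1/2})$. As $|Y|=o(1)$, this set contains a point where $|v|\ge1$. We can thus choose the points \eqref{points} one after another.

\medskip
{\bf Step 3.} We send a wave packet from each $y_i$ to $Z$.

Return to the original coordinates. Extend $g$ to a smooth uniformly elliptic matrix on $\R^n$ with bounded derivatives. Extend $q_0$ by a fixed operator bounded on each $C^j$. Mollify it at scale $h^{1-\eta}$ with a kernel whose moments of orders $1,\dots,k$ vanish. The result $\tilde q$ satisfies
\begin{equation}\label{moll}
\|\tilde q-q_0\|_{L^\infty(\Omega)}\le Ch^{(1-\eta)k},\qquad\|\tilde q\|_{C^1}\le K .
\end{equation}
Let $\tilde H=h^2A-\tilde q$, a self-adjoint operator on $L^2(\R^n)$, and put
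\[
p(x,\xi)=g(x)\xi\cdot\xi-\tilde q(x),\qquad p_0(\xi)=g(y_0)\xi\cdot\xi-q_0(y_0).
\]
Choose $\xi_0$ on the ellipsoid $\{p_0=0\}$ so that $\mathbf v=\nabla p_0(\xi_0)$ points from $y_0$ to $x_0$. Then $x_0=y_0+s_0\mathbf v$, with $s_0$ comparable to $r$.

The signed distance to $\partial\Omega$ is smooth near the boundary. Hence for small $r_0$ and $0\le t\le1$, its value at $y_i+t(x_0-y_0)$ is at least
\[
(1-t)\delta+t(r/80-R)-Ktr^2\ge\delta+tr/160 .
\]
For segments far from the boundary the last lower bound is trivial. We can therefore fix $\theta>0$, small compared with $|\mathbf v|$, so that the balls
\[
Q_i(s)=B\big(y_i+s\mathbf v,\,3\theta(\delta+s)\big),\qquad0\le s\le s_0,
\]
lie in $\Omega$ at distance at least $\delta/2$ from $\partial\Omega$, and lie in $Z$ when $s\ge(1-\theta)s_0$.

Let $K'$ bound $|\partial_xp|$ for $|\xi-\xi_0|\le1$. Fix $\theta_1>0$ small and decrease $r_0$, so that $2\theta_1+K's_0\le1$ and
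\begin{equation}\label{speed}
|\partial_\xi p-\mathbf v|\le\theta\quad\text{if }x\in Q_i(s)\text{ and }|\xi-\xi_0|\le2\theta_1+K's_0 .
\end{equation}
Take $\chi_0\in C_c^\infty(B(0,\theta_1/2);[0,1])$, equal to $1$ on $B(0,\theta_1/4)$. Define $f_i$ by its unitary semiclassical Fourier transform,
\[
\widehat f_i(\xi)=c_\ell\,e^{-iy_i\cdot\xi/h}\chi_0(\xi-\xi_0)e^{-\ell|\xi-\xi_0|^2/2},\qquad\ell=K_1k\ln(1/h).
\]
Here $c_\ell$ is chosen so that $\|f_i\|_{L^2(\R^n)}=1$, and $c_\ell^2$ is comparable to $\ell^{n/2}$. Put $B_i=B(y_i,h\ell)$. Then $3B_i\subset Y^*$. Comparison with the Gaussian without cutoff shows that the norm of $f_i$ outside $B_i$ is at most $Ce^{-\ell/K}$. Fix $K_1$ so that
\begin{equation}\label{tail}
\|f_i\|_{L^2(\R^n\setminus B_i)}\le h^k .
\end{equation}

Let $\phi_i(s)=e^{-is\tilde H/h}f_i$. We claim that
\begin{equation}\label{cone}
\|\phi_i(s)\|_{H^2(\R^n\setminus Q_i(s))}=O(h^\infty),\qquad0\le s\le s_0 .
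\end{equation}
Let $S$ be the class of symbols with $|\nabla_x^j\nabla_\xi^{j'}a|\le C_{jj'}h^{-(1-\eta)j}$. After the dilation $x=h^{1-\eta}x'$, its Weyl calculus is the usual one with parameter $h^\eta$. In particular the composition formula and the sharp G\aa rding inequality hold \cite[Chapter 4]{Zw}. Both $\tilde q$ and $\nabla\tilde q$ belong to $S$.

Let $\vartheta$ be smooth and nonincreasing, equal to $1$ near $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
\[
a(s,x,\xi)=1-\vartheta\Big(\frac{|\xi-\xi_0|-K's}{\theta_1}\Big)\,\vartheta\Big(\frac{|x-y_i-s\mathbf v|}{\theta(\delta+s)}\Big).
\]
Since $\delta\ge h^{1-\eta}$, we have $a\in S$. Let $\dot a=\partial_sa+\partial_\xi p\cdot\partial_xa-\partial_xp\cdot\partial_\xi a$. The choice of $K'$ and \eqref{speed} give $\dot a\le0$, and $(\delta+s)\dot a\in S$. The composition formula gives
\[
\partial_sa^w+\frac ih[\tilde H,a^w]=\dot a^w+\frac{h^\eta}{\delta+s}a_1^w+O(h^\infty),
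\]
where $a_1\in S$ is supported in $\supp a$.

Let $\tilde a$ be a symbol of the same form as $a$, equal to $1$ near $\supp a$. Apply the sharp G\aa rding inequality to the symbol $-(\delta+s)a\dot a\ge0$ and the function $\tilde a^w\phi_i$. This yields
\[
\frac d{ds}\|a^w\phi_i\|_{L^2}^2\le\frac{Ch^\eta}{\delta+s}\|\tilde a^w\phi_i\|_{L^2}^2+O(h^\infty).
\]
At $s=0$ we have $a^wf_i=O(h^\infty)$, by the support of $\widehat f_i$ and integration by parts in $\xi$. Hence
\[
\sup_s\|a^w\phi_i\|_{L^2}^2\le Ch^\eta\ln(1/h)\sup_s\|\tilde a^w\phi_i\|_{L^2}^2+O(h^\infty).
\]
Iterating over nested cutoffs gives $a^w\phi_i=O(h^\infty)$. Thus $\phi_i$ is $O(h^\infty)$ in $L^2$ outside a ball slightly smaller than $Q_i(s)$. Since $\|\tilde H^2\phi_i\|_{L^2}$ is conserved, $\|\phi_i\|_{H^4}\le h^{-C}$. Interpolation proves \eqref{cone}.

\medskip
{\bf Step 4.} We build beams and compute their flux.

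Let $\varsigma$ be smooth and nonincreasing, equal to $1$ for $s\le(1-\theta)s_0$ and to $0$ for $s\ge s_0$. For $\mathbf c\in\C^m$, put
\[
f=\sum_ic_if_i,\qquad b=\frac ih\int_0^\infty\varsigma(s)e^{-is\tilde H/h}f\,ds,\qquad f^*=\int_0^\infty\varsigma'(s)e^{-is\tilde H/h}f\,ds .
\]
Integration by parts gives $\tilde Hb=f+f^*$. From now on $|\mathbf c|=1$. Then $f$ and $f^*$ have norm at most $m$, and $b$ has norm at most $Cm/h$. As $\la b,\tilde Hb\ra$ is real,
\begin{equation}\label{flux0}
-\im\la b,f^*\ra=\im\la b,f\ra=\frac1h\re\int_0^\infty\varsigma(s)\la e^{-is\tilde H/h}f,f\ra\,ds .
\end{equation}

For $s\ge CR$, the balls $Q_i(s)$ are disjoint from all $Q_j(0)$. By \eqref{cone}, these times contribute $O(h^\infty)$. Let $H_0=p_0(hD)$. By nonstationary phase, the integral of $|\la e^{-isH_0/h}f,f\ra|$ over $s\ge CR$ is also $O(h^\infty)$. For $s\le CR$, the packet $e^{-isH_0/h}f_i$ is concentrated within $O(R)$ of $y_0$, so that
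\[
\|(\tilde H-H_0)e^{-isH_0/h}f_i\|_{L^2}\le CR .
\]
By Duhamel's formula, the two evolutions of $f_i$ then differ by $O(R^2/h)$. Replacing $\tilde H$ by $H_0$ and $\varsigma$ by $1$ in \eqref{flux0} therefore costs $O(mR^3h^{-2})=O(hm^{28})=o(1)$. We obtain
\[
-\im\la b,f^*\ra=\pi\int_{p_0=0}\Big|\sum_ic_i\widehat f_i\Big|^2\frac{dS}{|\nabla p_0|}+o(1).
\]
The diagonal entries of this Hermitian form are at least $c\ell^{1/2}$. The ellipsoid has nonzero Gaussian curvature and $|y_i-y_j|/h\ge m^3$. Hence the other entries are $O(\ell^Cm^{-3(n-1)/2})$, by stationary phase \cite[Chapter VIII]{St}. Since $n\ge2$, their row sums tend to zero. Thus $|\im\la b,f^*\ra|\ge2$.

Multiply $b$ by a cutoff in $C_c^\infty(\Omega)$ which equals $1$ at distance at least $\delta/4$ from the boundary. Restrict $f^*$ to $Z$, and each $f_i$ to $B_i$. We keep the same names. By \eqref{cone}, the functions $b$ and $f^*$ change by $O(h^\infty)$, in $H^2$ and $L^2$ respectively. Using \eqref{moll} and \eqref{tail}, we get $b\in\mathcal D(A)$ and
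\begin{equation}\label{beam}
\|Hb-f-f^*\|\le Cmh^{(1-\eta)k-1},\qquad|\im\la b,f^*\ra|\ge1 .
\end{equation}
All three functions depend linearly on $\mathbf c$.

\medskip
{\bf Step 5.} We construct exact solutions whose product with $v$ is not small.

The space $\mathcal C=\{\mathbf c\in\C^m:\Pi f^*=0\}$ has dimension $m'\ge m-d\ge m/2$. For $\mathbf c\in\mathcal C$, let $w=w_{\mathbf c}\in\Ran(1-\Pi)$ solve $Hw=f^*$. For $|\mathbf c|=1$, we have $\|w\|\le2m/W$. By \eqref{beam},
\[
\la b,f^*\ra=\la Hb,w\ra=\la f,w\ra+\la Hw,w\ra+O(m^2h^{\eta k-1}).
\]
The term $\la Hw,w\ra$ is real and the error is $o(1)$. Taking imaginary parts gives $|\la f,w\ra|\ge1/2$. Hence there is an index $i$ with
\begin{equation}\label{bothlarge}
\sup_{B_i}|w|\ge\frac1{2m}\ge h,\qquad\sup_{B_i}|v|\ge1 .
\end{equation}

On $3B_i$ we have $Hw=0$. Also $Hv\in\Ran\Pi$, so \eqref{ell1} gives $\|Hv\|_{H^k}\le Ch^{-k}\sigma$. By \eqref{ell2},
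\[
\|v\|_{C^{k'}(2B_i)}+\|w\|_{C^{k'}(2B_i)}\le h^{-3k}.
\]
The factor $e^{K\ell}$ in Lemma \ref{lem-small} equals $h^{-KK_1k}$. With this $K$, fix
\[
K_2=(KK_1+5)/\gamma,\qquad K_3=6K_2+19 .
\]
These choices do not depend on $l$, and they give $\sup|Hv|\le h^{K_2k}$. By Lemma \ref{lem-small} and \eqref{bothlarge}, each of the sets $\{|v|\le h^{K_2k}\}$ and $\{|w|\le h^{K_2k}\}$ fills less than a third of $B_i$. Therefore
\[
\mu:=\max_{\overline{B_i}}|v\overline w|\ge h^{2K_2k}.
\]
Since $k'\ge k/3$, interpolation between $C^0$ and $C^{k'}$ on $B_i$ gives
\[
\sup_{B_i}|\nabla(v\overline w)|\le C\mu\Big(\frac1{h\ell}+\big(h^{-6k}/\mu\big)^{1/k'}\Big)\le C\mu h^{1-K_3}.
\]
Choose $\nu$ so that $\supp\psi_{l\nu}$ lies in $B_i$, within $C2^{-l}$ of a point where the maximum $\mu$ is attained. Then $\nu\in I$. On this support, $v\overline w$ differs from its value at that point by $O(h\mu)$. Hence
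\begin{equation}\label{overlap}
\Big|\int\psi_{l\nu}\,v\,\overline w\,dx\Big|\ge\sigma_1:=\tfrac12\,2^{-ln}h^{2K_2k}.
\end{equation}

\medskip
{\bf Step 6.} We estimate the probability of \eqref{bad}.

Define the linear map $T=T_v:\C^I\to\mathcal C$ by
\[
\la T\zeta,\mathbf c\ra=\sum_{\nu\in I}\zeta_{l\nu}\int\psi_{l\nu}\,v\,\overline{w_{\mathbf c}}\,dx .
\]
By \eqref{overlap}, $|T^*\mathbf c|\ge\sigma_1|\mathbf c|$ for every $\mathbf c\in\mathcal C$.

Suppose that $u$ satisfies \eqref{bad} and \eqref{near}. For every unit vector $\mathbf c\in\mathcal C$,
\[
\la Vv,w\ra=\la Pu,w\ra-\la u,f^*\ra-\la V(u-v),w\ra .
\]
Since $f^*$ is supported in $Z$, the right side has modulus at most $Cm\sigma^2h^{-2k}\le\sigma^2h^{-3k}$. The left side has modulus $\sigma|\la T\zeta,\mathbf c\ra|$. Consequently
\begin{equation}\label{smallball}
|T\zeta|\le\sigma h^{-3k}.
\end{equation}

The real symmetric matrix $\frac12(T^*T+\overline{T^*T})$ dominates $\frac12T^*T$. It therefore has $m'$ eigenvalues at least $\sigma_1^2/2$. Let $O$ be a real $m'\times|I|$ matrix whose rows are corresponding orthonormal eigenvectors. For real $\zeta$, we have $|T\zeta|\ge\sigma_1|O\zeta|/\sqrt2$. By the Cauchy--Binet formula, some $m'\times m'$ minor of $O$ has modulus at least $|I|^{-m'/2}$. Fix the variables outside this minor and integrate over the others. The probability of \eqref{smallball} is then at most
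\[
\big(C|I|^{1/2}\sigma h^{-3k}\sigma_1^{-1}\big)^{m'}\le\big(C2^{-lk/2}h^{-(2K_2+3)k}\big)^{m'}\le h^{m/2}.
\]

Summing over $v\in\cV_0$, the conditional probability that some $u$ satisfies \eqref{bad} is at most
\[
(C/\sigma)^{2d}h^{m/2}\le h^{m/4}\le\exp(-h^{-2\eta}).
\]
Here we used that $\sigma$ is bounded below by a fixed power of $h$ and that $d=o(m)$. Adding the probability in Lemma \ref{lem-count} completes the proof. \hfill$\Box$

\section{An example in the disc}\label{sec-ex}

We show that the decay exponent in Theorem \ref{thm-sys} has the right order in $k$.

\begin{prop}\label{prop-ex}
Let $\Omega$ be the unit disc and $A=-\Delta$. Let $\beta$ satisfy \eqref{damp} and vanish near $\partial\Omega$. Let $k\ge1$ and $\alpha\in C^k(\Ob)$. If
\begin{equation}\label{rate}
\mathbb E(t)\le C(1+t)^{-\kappa}\|U(0)\|_{\mathcal D(\cA)}^2
\end{equation}
for all $t\ge0$ and $U(0)\in\mathcal D(\cA)$, then $\kappa\le6/k$.
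\end{prop}

\begin{proof}
On functions with angular dependence $e^{i\nu\varphi}$, $\nu\ge0$, the eigenvalues of $A$ are the squares of the Bessel zeros $j_{\nu,1}<j_{\nu,2}<\cdots$. There are constants $0<c_1<c_2$ such that $j_{\nu,i}=\nu+c_i\nu^{1/3}+O(\nu^{-1/3})$ for $i=1,2$ \cite[\S10.21]{NIST}.

Take a large integer $\nu_0$ and put $s=(c_2-c_1)\nu_0^{1/3}/3$. Let $\Pi_0$ be the projection onto the angular modes $|\nu-\nu_0|\le s$. On its range, the ordered eigenvalues of $\lambda^{-1}A-\lambda+\Pi_0\alpha\Pi_0$ are continuous in $\lambda$. They differ from those of $\lambda^{-1}A-\lambda$ by at most $\|\alpha\|_\infty$. Hence there are $\lambda=j_{\nu_0,1}+O(1)$ and $u=\Pi_0u$ such that
\begin{equation}\label{trunc}
(A-\lambda^2)u=-\lambda\Pi_0(\alpha u),\qquad\|u\|=1 .
\end{equation}For $|\nu-\nu_0|\le s$, all zeros satisfy $|j_{\nu,i}-\lambda|\ge|\nu-\nu_0|-C$. The angular components of \eqref{trunc} therefore give
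\[
(|\nu-\nu_0|-C)\|u_\nu\|\le\|(\alpha u)_\nu\| .
\]
With $J=-i\partial_\varphi-\nu_0$, this implies
\[
\|J^{p+1}u\|\le C\|J^pu\|+\|J^p(\alpha u)\|\le C\sum_{p'\le p}\|J^{p'}u\|,\qquad0\le p\le k .
\]
By induction, $\|J^k(\alpha u)\|\le C$. Thus
\[
\|L_\lambda^+u\|=\lambda\|(1-\Pi_0)(\alpha u)\|\le C\lambda^{1-k/3}.
\]

Let $\chi$ be a real radial cutoff supported in $\{|x|\le r_2\}$, where $r_2<1$. Testing \eqref{trunc} with $\chi^2u\in\Ran\Pi_0$ gives
\[
r_2^{-2}(\nu_0-s)^2\|\chi u\|^2\le\|\nabla(\chi u)\|^2\le(\lambda^2+C\lambda)\|\chi u\|^2+\|u\nabla\chi\|^2 .
\]
Since $(\nu_0-s)/\lambda\to1$, we get $\|\chi u\|\le C\lambda^{-1}\|u\nabla\chi\|$. Iteration gives $\|\beta u\|=O(\lambda^{-\infty})$.

Let $U_0$ be the unit vector of $\cH$ proportional to $(u,i\lambda u,-iu,\lambda u)$. Then
\[
\|(\cA-i\lambda)U_0\|_{\cH}\le C\lambda^{-k/3},\qquad\|U_0\|_{\mathcal D(\cA)}\le C\lambda .
\]
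By Duhamel's formula, $\|e^{t\cA}U_0\|_{\cH}\ge1/2$ at $t=c\lambda^{k/3}$. Now \eqref{rate} gives $1\le C\lambda^{2-\kappa k/3}$, and we let $\nu_0\to\infty$.
\end{proof}

In this example no $C^\infty$ coupling gives a polynomial rate. Equip $\mathcal D(\cA)$ with its Sobolev norm. For fixed $C$ and $\kappa>0$, the couplings satisfying \eqref{rate} form a closed subset of $C^k(\Ob)$. This set contains no smooth function, so it is nowhere dense. Hence the couplings with polynomial decay form a meagre set, although for $k\ge4800$ they include almost every element of $C^k(\Ob)$.

\begin{thebibliography}{99}\small
\bibitem{AWY} F. Alabau-Boussouira, Z. Wang and L. Yu, A one-step optimal energy decay formula for indirectly nonlinearly damped hyperbolic systems coupled by velocities, ESAIM Control Optim. Calc. Var. 23 (2017).
\bibitem{AL} N. Anantharaman and M. L\'eautaud, Sharp polynomial decay rates for the damped wave equation on the torus, Anal. PDE 7 (2014).
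\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992).
\bibitem{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of functions and operator semigroups, Math. Ann. 347 (2010).
\bibitem{Bu} N. Burq, D\'ecroissance de l'\'energie locale de l'\'equation des ondes pour le probl\`eme ext\'erieur et absence de r\'esonance au voisinage du r\'eel, Acta Math. 180 (1998).
\bibitem{BH} N. Burq and M. Hitrik, Energy decay for damped wave equations on partially rectangular domains, Math. Res. Lett. 14 (2007).
\bibitem{CGK} J.-M. Combes, F. Germinet and A. Klein, Generalized eigenvalue-counting estimates for the Anderson model, J. Stat. Phys. 135 (2009).
\bibitem{CW} Y. Cui and Z. Wang, On the asymptotic stability of wave equations coupled by velocities of anti-symmetric type, arXiv:2005.07977.
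\bibitem{DF} H. Donnelly and C. Fefferman, Nodal sets of eigenfunctions on Riemannian manifolds, Invent. Math. 93 (1988).
\bibitem{Fu} X. Fu, Sharp decay rates for the weakly coupled hyperbolic system with one internal damping, SIAM J. Control Optim. 50 (2012).
\bibitem{GKMW} S. Gerbi, C. Kassem, A. Mortada and A. Wehbe, Exact controllability and stabilization of locally coupled wave equations: theoretical results, arXiv:2003.14001.
\bibitem{HS} R. Hardt and L. Simon, Nodal sets for solutions of elliptic equations, J. Differential Geom. 30 (1989).
\bibitem{HK} P. D. Hislop and M. Krishna, Eigenvalue statistics for random Schr\"odinger operators with non rank one perturbations, Comm. Math. Phys. 340 (2015).
\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992).
\bibitem{LSW} D. Lafontaine, E. A. Spence and J. Wunsch, For most frequencies, strong trapping has a weak effect in frequency-domain scattering, Comm. Pure Appl. Math. 74 (2021).
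\bibitem{LT} K. Le Balc'h and L. Thabouti, Elliptic $L^p$ Carleman estimates near the boundary, quantitative unique continuation, and applications to controllability and stabilization, arXiv:2611.11410.
\bibitem{Le} G. Lebeau, \'Equation des ondes amorties, in Algebraic and Geometric Methods in Mathematical Physics, Kluwer, 1996.
\bibitem{Lo} A. Logunov, Nodal sets of Laplace eigenfunctions: polynomial upper estimates of the Hausdorff measure, Ann. of Math. 187 (2018).
\bibitem{LM} A. Logunov and E. Malinnikova, Quantitative propagation of smallness for solutions of elliptic equations, Proceedings of the International Congress of Mathematicians, Rio de Janeiro, 2018.
\bibitem{Mi} N. Minami, Local fluctuation of the spectrum of a multidimensional Anderson tight binding model, Comm. Math. Phys. 177 (1996).
\bibitem{NIST} F. W. J. Olver et al. (eds.), NIST Handbook of Mathematical Functions, Cambridge University Press, 2010.
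\bibitem{RV} M. Rudelson and R. Vershynin, No-gaps delocalization for general random matrices, Geom. Funct. Anal. 26 (2016).
\bibitem{St} E. M. Stein, Harmonic Analysis, Princeton University Press, 1993.
\bibitem{Ue} H. Uebersch\"ar, Uniformly distributed eigenfunctions on tori with random impurities, arXiv:1502.05010.
\bibitem{Zw} M. Zworski, Semiclassical Analysis, American Mathematical Society, 2012.
\end{thebibliography}

\end{document}
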